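\documentclass[12pt]{article}

\usepackage{amssymb,amsthm,amsmath}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{A direct proof of the Khinchine inequality for signs with zero sum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Spektor's Khinchine inequality for random
signs conditioned to have zero sum. It consists of interchanging two coordinates and
applying Taylor's formula, and it does not use the classical Khinchine inequality.
All real $p\geq 2$ are treated at once, with $\sqrt{2(p-1)}$ in place of the original
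factor $\sqrt{2p}$. The argument is a variant of the method of exchangeable pairs.

\medskip

\noindent 2020 Classification: 60E15, 46B09

\noindent Keywords: Khinchine inequality, balanced signs, exchangeable random
variables, hypergeometric distribution.
\end{abstract}

\section{Introduction}

The Khinchine inequality is the basic tool for estimating moments of sums with random
signs. Write $\|X\|_p=(\EE|X|^p)^{1/p}$ for a random variable $X$, and $\|a\|_2$ for
the Euclidean norm of $a\in\R^N$. If $\delta_1,\ldots,\delta_N$ are independent and
uniform on $\{-1,1\}$, the inequality reads
\begin{equation}\label{khin}
 \Big\|\sum_{i=1}^N a_i\delta_i\Big\|_p\leq \sqrt p\,\|a\|_2, \qquad p\geq 2.
\end{equation}

In his work on random matrices with dependent entries, O'Rourke \cite{OR} needed an
estimate of this kind for signs that add up to zero. Let $N=2n$, and let
$\eps=(\eps_1,\ldots,\eps_N)$ be uniformly distributed on
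\[
 \Omega=\Big\{\omega\in\{-1,1\}^N \,:\, \sum_{i=1}^N\omega_i=0\Big\}.
\]
For $a\in\R^N$ we put
\[
 b=\frac1N\sum_{i=1}^N a_i, \qquad s=\big(\|a\|_2^2-Nb^2\big)^{1/2}.
\]
O'Rourke's constant grows with $N$. Spektor \cite[Theorem~1.1]{Sp} removed this
dependence by proving the following theorem with $\sqrt{2p}$ in place of
$\sqrt{2(p-1)}$. Our purpose is to give a simpler proof.

\begin{theorem}\label{main}
Let $N=2n$, let $\eps$ be uniform on $\Omega$, and let $a\in\R^N$. For every real
$p\geq2$,
\begin{equation}\label{maineq}
 \Big\|\sum_{i=1}^N a_i\eps_i\Big\|_p\leq \sqrt{2(p-1)}\;s
 \leq \sqrt{2(p-1)}\;\Big\|\sum_{i=1}^N a_i\eps_i\Big\|_2 .
\end{equation}
\end{theorem}

Both inequalities come from one estimate. Recall that a random vector is
\emph{exchangeable} if permuting its coordinates does not change its distribution.

\begin{theorem}\label{exch}
Let $N\geq2$, and let $\eta=(\eta_1,\ldots,\eta_N)$ be an exchangeable random vector
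that takes finitely many values and satisfies $\sum_i\eta_i=0$. For every $a\in\R^N$
and every real $p\geq2$,
\begin{equation}\label{excheq}
 \Big\|\sum_{i=1}^N a_i\eta_i\Big\|_p^2\leq \frac{p-1}{2}\,\|\eta_1-\eta_2\|_p^2\,s^2,
\end{equation}
with equality when $p=2$.
\end{theorem}

Theorem~\ref{main} is the case $\eta=\eps$. Its first inequality follows from
$|\eps_1-\eps_2|\leq2$. Its second follows from the equality at $p=2$, because
\[
 \|\eps_1-\eps_2\|_2^2=4\,\PP(\eps_1\neq\eps_2)=\frac{4n}{2n-1}\geq2 .
\]

The shortest earlier proof of Spektor's theorem that we know is the pairing argument
of \cite{Sp}, which appears in the language of random matchings in
\cite[Appendix~C]{Kam}. One centers $a$, splits the indices into random pairs, and
represents the sum, given the pairs, as a sum with independent signs. One then applies
(\ref{khin}) and bounds the resulting random coefficients. The second moment is
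computed separately. That argument is a reduction to (\ref{khin}), which supplies all
the dependence on $p$. The proof below is about as long as the reduction alone, yet it
needs only Taylor's formula and H\"older's inequality. It uses no auxiliary randomness
and no conditioning, and it gives the second moment in the same line.

The idea of interchanging two coordinates belongs to Stein's method of exchangeable
pairs \cite{St}. The closest work is Chatterjee's moment inequality for permutation
sums \cite[Proposition~1.2]{Ch}, which already implies the first inequality in
(\ref{maineq}) for even integers $p$. His proof combines an antisymmetry identity with
the pointwise bound
\begin{equation}\label{pointwise}
 \big|\,x|x|^{p-2}-y|y|^{p-2}\big|\leq\frac{p-1}{2}\,\big(|x|^{p-2}+|y|^{p-2}\big)\,|x-y| .
\end{equation}
This approach extends to real $p\geq3$ (cf.\ \cite[Section~7]{MJCFT}), but
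(\ref{pointwise}) is false for $2<p<3$, as $x=1$, $y=0$ shows. We use neither the
identity nor the pointwise bound. As in R\"ollin's treatment of normal approximation
\cite{Ro}, we apply Taylor's formula to two equally distributed variables. We then
bound the remainder by noting that the segment joining them stays in the same ball of
$L_p$. This is why all $p\geq2$ can be handled together.

Among related results, best constants for even moments are studied in \cite{HS}, and
the sharp lower estimate at $p=1$ is obtained in \cite{IX}. Subgaussian bounds for the
Laplace transform, which imply moment bounds of order $\sqrt p\,s$, are proved with
the help of martingales in \cite{Ba}, \cite{LK} and \cite[Lemma~2.8]{BM}.

Section~\ref{sproof} contains the proof of Theorem~\ref{exch} and depends on nothing
that follows it. Section~\ref{shyp} applies the theorem to hypergeometric variables.
In Section~\ref{sconcl} we consider the general permutation sums asked about in
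\cite{Sp}, and we record a second argument that gives a better constant for large $p$.

\section{Proof of Theorem~\ref{exch}}\label{sproof}

Put $X=\sum_i a_i\eta_i$ and $D_{ij}=(a_i-a_j)(\eta_i-\eta_j)$. Expanding the products
and using $\sum_i\eta_i=0$, we get
\begin{equation}\label{sums}
 \sum_{i<j}D_{ij}=NX, \qquad \sum_{i<j}(a_i-a_j)^2=Ns^2 .
\end{equation}

Fix $i<j$. Interchanging $\eta_i$ and $\eta_j$ turns $X$ into $X-D_{ij}$, so these two
variables have the same distribution. Hence the convex $C^2$ function
\[
 \varphi(t)=\EE|X-tD_{ij}|^p
\]
satisfies $\varphi(0)=\varphi(1)$. By Taylor's formula,
$-\varphi'(0)=\frac12\varphi''(\theta)$ for some $\theta\in(0,1)$. By convexity,
$\varphi(\theta)\leq\varphi(0)$, that is, $\|X-\theta D_{ij}\|_p\leq\|X\|_p$. These two
facts and H\"older's inequality give
\begin{equation}\label{key}
 \begin{split}
 \EE\big(D_{ij}\,X|X|^{p-2}\big)
 &=\frac{p-1}{2}\,\EE\big(D_{ij}^2\,|X-\theta D_{ij}|^{p-2}\big)\\
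 &\leq\frac{p-1}{2}\,\|D_{ij}\|_p^2\,\|X\|_p^{p-2}.
 \end{split}
\end{equation}
Since $\|D_{ij}\|_p=|a_i-a_j|\,\|\eta_1-\eta_2\|_p$, summing over $i<j$ and using
(\ref{sums}) yields
\[
 \|X\|_p^p\leq\frac{p-1}{2}\,\|\eta_1-\eta_2\|_p^2\,s^2\,\|X\|_p^{p-2},
\]
which proves (\ref{excheq}). When $p=2$, all factors with exponent $p-2$ are equal
to~$1$, so (\ref{key}) and (\ref{excheq}) are equalities.
\qed

\begin{remark}
The same lines prove (\ref{khin}), with the factor $\sqrt{p-1}$. For
$X=\sum_i a_i\delta_i$, reverse one sign instead of interchanging two. The increments
are then $D_i=2a_i\delta_i$, and they add up to $2X$.
\end{remark}

\begin{remark}
With the factor $\sqrt{2p}$ of \cite{Sp}, Theorem~\ref{main} also holds for
$1\leq p<2$, since $X=\sum_i a_i\eps_i$ then satisfies
$\|X\|_p\leq\|X\|_2\leq\sqrt2\,s$. For $N=2$ we have $|X|=\sqrt2\,s$ identically. Thus
the factor $\sqrt{2p}$ fails for $0<p<1$, and the first inequality in (\ref{maineq})
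is sharp at $p=2$.
\end{remark}

\section{Hypergeometric distribution}\label{shyp}

Let $A$ be a uniformly chosen $k$-element subset of $\{1,\ldots,N\}$. The number $\xi$
of elements of $A$ in $\{1,\ldots,\ell\}$ is hypergeometric with parameters
$(N,k,\ell)$, and its mean is $k\ell/N$. Spektor \cite[Proposition~3.1]{Sp} bounded its
central moments when $N=2k$ and $\ell\leq k$. Theorem~\ref{exch} applies without these
restrictions.

\begin{corollary}
Let $N\geq2$ and $0\leq k,\ell\leq N$, and let $\xi$ be hypergeometric with parameters
$(N,k,\ell)$. For $p\geq2$,
\[
 \EE|\xi-\EE\xi|^p\leq\left(\frac{(p-1)\,\ell\,(N-\ell)}{2N}\right)^{p/2}.
\]
\end{corollary}

\begin{proof}
Take $\eta_i=\mathbf 1_{\{i\in A\}}-k/N$ and $a_i=\mathbf 1_{\{i\leq\ell\}}$ in
Theorem~\ref{exch}. Then $\sum_i a_i\eta_i=\xi-\EE\xi$, $|\eta_1-\eta_2|\leq1$ and
$s^2=\ell(N-\ell)/N$.
\end{proof}

\begin{remark}
The constant in \cite[Proposition~3.1]{Sp} is smaller than ours when $p$ is large and
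$\ell/N$ is small. A bound $\|\xi-\EE\xi\|_p\leq C\sqrt{p\ell}$ also follows from
Hoeffding's inequality for sampling without replacement \cite{Ho}.
\end{remark}

\section{Concluding Remarks}\label{sconcl}

Let $a,v\in\R^N$, let $\sigma$ be a uniform random permutation of $\{1,\ldots,N\}$, and
put $Y=\sum_i a_{\sigma(i)}v_i$. In \cite[Section~4]{Sp}, concentration on the
permutation group is used to bound $\|Y\|_p-\EE|Y|$ by a constant multiple of
$\sqrt{pN}\,\|a\|_\infty\|v\|_\infty$, and an estimate with a constant independent of
$N$ is asked for. Theorem~\ref{exch} allows us to replace $\sqrt N\,\|a\|_\infty$ by
$\|a\|_2$. For even integers $p$ this also follows from \cite{Ch}, and up to an
absolute constant it follows from \cite{Ba}.

\begin{corollary}
For $N\geq2$, $a,v\in\R^N$ and $p\geq2$,
\[
 \|Y\|_p\leq|\EE Y|+\sqrt{2(p-1)}\,\|a\|_2\,\|v\|_\infty .
\]
\end{corollary}

\begin{proof}
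Apply Theorem~\ref{exch} to $\eta_j=v_{\sigma^{-1}(j)}-\frac1N\sum_i v_i$. Here
$\sum_j a_j\eta_j=Y-\EE Y$, $|\eta_1-\eta_2|\leq2\|v\|_\infty$ and $s\leq\|a\|_2$.
\end{proof}

We finish with a second route to Spektor's theorem. Independent signs are classically
compared with Gaussian variables by conditioning the latter on their signs (see
\cite[Section~4.2]{LT}). For signs with zero sum, it is enough to take the signs about
the sample median. Conditioning on such rank information is a familiar device in the
theory of rank tests \cite{HaS}.

\begin{proposition}
Let $N=2n$, let $\eps$ be uniform on $\Omega$, and let $g$ be a standard Gaussian
variable. For $a\in\R^N$ and $p\geq1$,
\[
 \Big\|\sum_{i=1}^N a_i\eps_i\Big\|_p\leq\sqrt\pi\,\|g\|_p\,s .
\]
\end{proposition}

\begin{proof}
Subtracting $b$ from every $a_i$ changes neither side, so assume $\sum_i a_i=0$ and
$\|a\|_2=s$. Let $g_1,\ldots,g_N$ be independent copies of $g$, and let $m$ be the
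midpoint of their two middle values. Set $\eps_i=\sign(g_i-m)$ and $r_i=|g_i-m|$.

Permuting the $g_i$, or negating all of them, preserves their joint distribution, acts
on $\eps$ in the same way, and at most permutes the $r_i$. These operations carry any
pair $(i,\omega)\in\{1,\ldots,N\}\times\Omega$ to any other. Therefore $\eps$ is
uniform on $\Omega$, and $c=\EE(r_i\mid\eps=\omega)$ depends on neither $i$ nor
$\omega$. Moreover,
\[
 2c=\EE(r_1+r_2)\geq\EE|g_1-g_2|=2/\sqrt\pi .
\]
The sum $\sum_i a_ig_i=\sum_i a_i\eps_ir_i$ is distributed as $sg$, and its conditional
expectation given $\eps$ is $c\sum_i a_i\eps_i$. Jensen's inequality finishes the proof.
\end{proof}

\begin{remark}
The factor $\sqrt\pi\,\|g\|_p$ is asymptotic to $\sqrt{\pi p/e}$ as $p\to\infty$, by
Stirling's formula. It is less than $\sqrt{2p}$ for every $p\geq2$. Indeed, using
$t\leq e^{t-1}$ first at $t=g^2/p$ and then at $t=p/2$, we obtain
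\[
 \EE|g|^p\leq\Big(\frac pe\Big)^{\frac p2-1}\,\EE\Big(g^2e^{(\frac12-\frac1p)g^2}\Big)
 =\Big(\frac pe\Big)^{\frac p2-1}\Big(\frac p2\Big)^{\frac32}
 \leq\Big(\frac{p}{\sqrt e}\Big)^{\frac p2},
\]
and $\pi/\sqrt e<2$.
\end{remark}

\end{document}
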